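# Sharp growth thresholds for the convexification parameter in a nonconvex proximal bundle method

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond lower-$C^2$ functions, convergence proofs for redistributed bundle methods usually assume that the convexification parameters $\eta_l$ are bounded. We determine how far this assumption can be relaxed for the infeasible method of Hoseini Monjezi and Nobakhtian. In the version we study, aggregate planes are discarded at serious steps and optional bundle elements may be selected freely. The proximal parameters lie between two positive constants and do not decrease at null steps.

Suppose that $\eta_l=O(a_l)$, where $\{a_l\}$ is nondecreasing. Stationarity of every accumulation point is guaranteed if and only if $\{a_l\}$ is bounded. Stationarity of some accumulation point is guaranteed if and only if $\sum a_l^{-4}=\infty$. Stationarity of a last serious iterate is guaranteed if and only if $\liminf a_l/\sqrt l=0$.

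Sufficiency holds for all locally Lipschitz data. Necessity is shown by regular functions on $\mathbb R^3$, with an inactive constraint, a constant proximal parameter, the least admissible $\eta_l$, and suitably selected bundles of at most five elements.

**Keywords** Nonsmooth optimization · Nonconvex optimization · Proximal bundle method · Convexification parameter · Regular function · Counterexample

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

in which $X\subset\mathbb R^n$ is convex and compact and $f,g:\mathbb R^n\to\mathbb R$ are locally Lipschitz.

For nonconvex data, a bundle method has to repair cutting planes whose linearization errors are negative. One can shift these planes down, as in [6]. The redistributed method of Hare and Sagastizábal [8] tilts them, by adding a quadratic term whose coefficient $\eta_l$ is computed from the bundle at iteration $l$. For lower-$C^2$ functions, boundedness of $\{\eta_l\}$ is proved in [8]. It is a hypothesis in the analysis of inexact data by Hare, Sagastizábal and Solodov [9].

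Hoseini Monjezi and Nobakhtian [10] combine tilting with aggregation and with the infeasible scheme of [19]. Their theorems state that, for regular $f$ and $g$, every accumulation point of the serious iterates is stationary, provided that $\{\eta_l\}$ is bounded. They support this hypothesis by experiments [10, Sect. 5.3]. Unconstrained locally Lipschitz problems are treated in [11].

More recently, the complexity of bundle methods has been estimated for weakly convex functions [15,16], and a matching oracle lower bound has been found [14]. These results assume a finite modulus of weak convexity, which a regular function need not have. The known examples of failure that are closest to ours concern the subgradient method [4,18] and the bisection routine of deterministic gradient sampling [7]. On the other hand, regularity suffices for splitting methods with vanishing stepsizes [1].

We ask how fast $\eta_l$ may grow. The question is modelled on Powell's study of trust region methods with unbounded model Hessians [17]. We answer it for Algorithm 1 below, whose differences from the algorithm of [10] are listed in Remark 1. If $\eta_l=O(a_l)$ with $\{a_l\}$ nondecreasing, the answer depends on the conclusion that is wanted.

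| Conclusion, for all runs | Necessary and sufficient condition | For $a_l=(l+1)^p$, $p\ge0$ |
|---|---|---|
| Every accumulation point is stationary | $\sup a_l<\infty$ | $p=0$ |
| Some accumulation point is stationary | $\sum a_l^{-4}=\infty$ | $p\le 1/4$ |
| A last serious iterate is stationary | $\liminf a_l/\sqrt l=0$ | $p<1/2$ |

Sufficiency in the first row is essentially the result of [10,11]. We believe that the other five implications are new. In particular, the conclusion of [10, Theorem 1] can fail under arbitrarily slow growth. The thresholds are the same for regular functions as for arbitrary locally Lipschitz functions, whereas lower-$C^1$ functions tolerate faster growth in the last two rows.

In our examples $\eta_l$ is always the least admissible value, which is the choice made in the experiments of [10]. We first prescribe the answers of the oracle and then construct a function that gives them. This is the resisting oracle technique, used for finite runs in [12,20]. Our runs are infinite, so we must also preserve regularity where the trial points accumulate.

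Section 2 contains the notation and an interpolation lemma. Section 3 states the algorithm. The sufficient conditions are proved in Sect. 4 and the examples are constructed in Sect. 5. Section 6 concludes.

## 2 Preliminaries

We write $\partial F$ for the Clarke subdifferential, $F^\circ$ for the Clarke directional derivative, and $N_X$ for the normal cone. A locally Lipschitz function $F$ is *regular* if its one-sided directional derivatives $F'(x;\cdot)$ exist and equal $F^\circ(x;\cdot)$.

We use the following facts from [3]. The map $\partial F$ is locally bounded and upper semicontinuous. The set $\partial F(x)$ is the convex hull of the limits of gradients at points tending to $x$. A maximum of finitely many smooth functions is regular, and its subdifferential is the convex hull of the active gradients. Adding a strictly differentiable function preserves regularity.

The improvement function of (1) is $h(y,x)=\max\{f(y)-f(x),g(y)\}$. Put $g^+=\max\{g,0\}$ and

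$$D(x)=\begin{cases}\partial f(x),& g(x)<0,\\ \operatorname{conv}(\partial f(x)\cup\partial g(x)),& g(x)=0,\\ \partial g(x),& g(x)>0.\end{cases}$$

A point $x\in X$ is *stationary* if $0\in D(x)+N_X(x)$. For regular data, $D(x)$ is the subdifferential of $h(\cdot,x)$ at $x$, so this is the notion used in [10].

The next lemma changes the gradients of a regular function on a sequence of sets, without changing its values there.

**Lemma 1** *Let $F:\mathbb R^n\to\mathbb R$ be regular. Let $Z_1,Z_2,\dots$ be disjoint nonempty compact convex sets with bounded union. Assume that none of them meets the set $Z_\infty$ of accumulation points of sequences $z_j\in Z_j$. Let $\ell_j$ be an affine function that equals $F$ on $Z_j$, and let $\xi_j$ be its gradient. Assume that $\{\xi_j\}$ is bounded and that*

$$\xi\in\partial F(z)\ \text{ for every accumulation point }(z,\xi)\text{ of a sequence }(z_j,\xi_j),\ z_j\in Z_j. \tag{2}$$

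*Then, for any numbers $\varepsilon_j>0$, there is a regular function $f$ such that:*

*(i) $f=\ell_j$ near $Z_j$;*

*(ii) $f=F$ and $\partial f=\partial F$ on $Z_\infty$;*

*(iii) if $f(z)\ne F(z)$, then $\operatorname{dist}(z,Z_j)\le\varepsilon_j$ and $|f(z)-F(z)|\le\varepsilon_j$ for some $j$.*

*Proof* The distance $D_j$ from $Z_j$ to $Z_\infty\cup\bigcup_{i\ne j}Z_i$ is positive. Take $0<r_j\le\min\{D_j/3,D_j^2,1/j\}$, and let $U_j$ be the open $r_j$-neighbourhood of $Z_j$. These neighbourhoods are disjoint. On $U_j$ we have $|\ell_j-F|\le C\operatorname{dist}(\cdot,Z_j)$, with $C$ independent of $j$.

Since $\int_0^1dt/t=\infty$, there is a smooth $\chi_j:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[r_j/2,\infty)$, and satisfies $|t\chi_j'(t)|\le1/j$. The function $\theta_j=\chi_j(\operatorname{dist}(\cdot,Z_j))$ is $C^1$. Set

$$f=F+\sum_j\theta_j(\ell_j-F).$$

The summands have disjoint supports and a common Lipschitz constant, so $f$ is locally Lipschitz. Property (i) holds, and so does (iii) if the $r_j$ are small enough.

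Fix $z\in U_j$. Near $z$,

$$f=(1-\theta_j(z))F+\theta_j(z)\ell_j+(\theta_j-\theta_j(z))(\ell_j-F).$$

The last term is strictly differentiable at $z$, with derivative $(\ell_j-F)(z)\nabla\theta_j(z)$ of norm at most $C/j$. Hence $f$ is regular at $z$, and

$$\partial f(z)\subset\operatorname{conv}(\partial F(z)\cup\{\xi_j\})+\overline B_{C/j}(0). \tag{3}$$

Near a point outside $Z_\infty\cup\bigcup U_j$ we have $f=F$.

Finally, let $z\in Z_\infty$. The choice of $r_j$ gives $f-F=O(\operatorname{dist}(\cdot,Z_\infty)^2)$. Thus $f$ and $F$ have the same values and directional derivatives on $Z_\infty$. By (2), (3) and upper semicontinuity, every limit of gradients of $f$ at points tending to $z$ lies in $\partial F(z)$. Therefore

$$f^\circ(z;\cdot)\le F^\circ(z;\cdot)=F'(z;\cdot)=f'(z;\cdot)\le f^\circ(z;\cdot).$$

This proves (ii) and regularity at $z$. □

## 3 Description of the algorithm

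### 3.1 Model function

Fix $\omega>0$. Let $x=\hat x^l$ be the *center* of iteration $l$, that is, the latest serious iterate. An *oracle element* consists of a point $y\in X$, the values of $f$ and $g$ there, and subgradients $\xi_f\in\partial f(y)$ and $\xi_g\in\partial g(y)$. With $d=y-x$, its linearization errors are

$$e_f=f(x)-f(y)+\langle\xi_f,d\rangle,\qquad e_g=g(x)-g(y)+\langle\xi_g,d\rangle.$$

For a parameter $\eta$, the element defines two planes in the displacement $z$ from the center:

$$\begin{aligned}&-c_f+\langle\xi_f+\eta d,z\rangle,&&c_f=e_f+g^+(x)+\tfrac\eta2\|d\|^2,\\&-c_g+\langle\xi_g+\eta d,z\rangle,&&c_g=e_g+g^+(x)-g(x)+\tfrac\eta2\|d\|^2.\end{aligned}\tag{4}$$

We call $\eta$ *admissible* for the element if

$$\eta\ge2\omega\quad\text{and}\quad\min\{c_f,c_g\}\ge\tfrac\omega2\|d\|^2. \tag{5}$$

The parameter $\eta_l$ must be admissible for all oracle elements in the bundle. This is condition (7) of [10]. The least such value is called *tight*.

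The bundle may also contain aggregate planes, defined below. The model $M_l$ is the maximum of these and of the planes (4) with $\eta=\eta_l$. The *step* $d^l$ minimizes $M_l(z)+\frac{\mu_l}2\|z\|^2$ over $z\in X-x$. Hence

$$\hat\xi_l+v_l+\mu_ld^l=0\quad\text{for some }\hat\xi_l\in\partial M_l(d^l),\ v_l\in N_X(x+d^l). \tag{6}$$

The aggregate plane, the aggregate error and the predicted decrease are

$$A_l(z)=M_l(d^l)+\langle\hat\xi_l,z-d^l\rangle,\qquad\hat e_l=-A_l(0),\qquad\delta_l=\hat e_l+\tfrac{\mu_l}2\|d^l\|^2.$$

### 3.2 Statement of the algorithm

**Algorithm 1**

*Step 1* Choose $m\in(0,1)$, $\omega>0$, $0<\underline\mu\le\bar\mu$ and $\hat x^0\in X$. The bundle consists of the element at $\hat x^0$. Set $l=0$.

*Step 2* Choose an admissible $\eta_l$. Choose $\mu_l\in[\underline\mu,\bar\mu]$, with $\mu_l\ge\mu_{l-1}$ if iteration $l-1$ was null. Compute $d^l$, $A_l$ and $\delta_l$. Stop if $\delta_l=0$.

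*Step 3* Call the oracle at $y^l=\hat x^l+d^l$. The iteration is *serious* if $h(y^l,\hat x^l)\le g^+(\hat x^l)-m\delta_l$, and *null* otherwise.

*Step 4* After a null iteration, set $\hat x^{l+1}=\hat x^l$. The new bundle consists of the element at the center, the element at $y^l$, the plane $A_l$, and any other members of the old bundle.

*Step 5* After a serious iteration, set $\hat x^{l+1}=y^l$. The new bundle consists of the element at $y^l$ and any oracle elements of the old bundle.

*Step 6* Increase $l$ by one and return to Step 2.

**Remark 1** This differs from [10, Algorithm 1] in three respects. First, elements may be deleted before a size limit is reached. Second, $\mu_l$ is bounded away from zero and is monotone along every string of null steps. Third, aggregate planes are discarded at serious steps.

Some change of the third kind is needed even for polynomial data. Take $f=0$, $g(x)=10-x-5x^2$, $X=[-10,10]$, $\omega=\frac12$, $\eta_0=1$ and $\mu_l=1$, and start at $0$. The first iteration is serious and leads to $x=1$. The updating formulas [10, (14a), (14b)] turn the aggregate plane into $\frac92-2z$. Its error is negative, contrary to [10, Lemma 4(ii)]. By (9) below, the next predicted decrease is at most $-\frac52$. The algorithm of [10] then stops at $x=1$, although $g(1)=4$ and $g'(1)=-11$.

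## 4 Convergence analysis

In this section $f$ and $g$ are only locally Lipschitz. Let $L$ bound the norms of their subgradients on $X$, and put $\bar\eta_l=\max_{j\le l}\eta_j$. An *accumulation point* of a run means an accumulation point of $\{\hat x^l\}$.

**Lemma 2** *If $\hat x^l\to x^*$ and $\bar\eta_l^2\delta_l\to0$ along some sequence of indices, then $x^*$ is stationary.*

*Proof* By induction, $A_l$ is a convex combination of planes (4) formed at the current center. Denote their weights by $\lambda_i$, and their data by $c_i,e_i,\xi_i,d_i$ and $\eta_{(i)}\le\bar\eta_l$. By (5),

$$\tfrac\omega2\sum\lambda_i\|d_i\|^2\le\sum\lambda_ic_i=\hat e_l\le\delta_l\to0. \tag{7}$$

The Cauchy–Schwarz inequality gives

$$\sum\lambda_i\eta_{(i)}\|d_i\|\le\bar\eta_l\sqrt{2\delta_l/\omega}\to0. \tag{8}$$

Thus $\hat\xi_l-\sum\lambda_i\xi_i\to0$.

Let $\alpha_l$ be the total weight of the planes of $f$. Since $|e_i|\le2L\|d_i\|$, relations (4) and (7) imply

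$$\alpha_lg^+(\hat x^l)+(1-\alpha_l)\big(g^+(\hat x^l)-g(\hat x^l)\big)\to0.$$

Hence $\alpha_l\to0$ if $g(x^*)>0$, and $\alpha_l\to1$ if $g(x^*)<0$. By (7), for each $r>0$ the total weight of the indices with $\|d_i\|>r$ tends to zero. Upper semicontinuity now gives $\operatorname{dist}(\hat\xi_l,D(x^*))\to0$. Since $d^l\to0$ and $N_X$ has a closed graph, we can pass to the limit in (6) along a subsequence. □

A constant sequence of indices shows that Algorithm 1 can stop only at a stationary point. From now on we consider infinite runs, so that $\delta_l>0$.

The next proof adapts the usual estimate for null steps [13] to planes whose slopes need not be bounded.

**Lemma 3** *There is a constant $C$ such that, whenever the iterations $j,\dots,l-1$ are all null,*

$$l-j\le C\big(\bar\eta_l\log(2+\bar\eta_l)+1/\delta_l\big).$$

*Proof* By (6),

$$\Delta_i:=-M_i(d^i)-\tfrac{\mu_i}2\|d^i\|^2=\delta_i+\langle v_i,d^i\rangle\ge\delta_i. \tag{9}$$

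One plane of the center vanishes at $z=0$ and has slope at most $L$. Therefore $\Delta_i\le L^2/(2\underline\mu)$.

Let iteration $i$ be null. Put $p=\Delta_i-\Delta_{i+1}$, $q=\|d^{i+1}-d^i\|$, $r=\|d^i\|$ and $\eta=\eta_{i+1}$. From $M_{i+1}\ge A_i$, $\mu_{i+1}\ge\mu_i$ and (6), we obtain $p\ge\underline\mu q^2/2$.

At $d^i$, one of the two new planes has the value $h(y^i,\hat x^i)-g^+(\hat x^i)+\eta r^2/2$. Its slope is at most $L+\eta r$. Since the iteration is null,

$$-\Delta_{i+1}\ge-m\Delta_i+\tfrac\eta2r^2-(L+\eta r)q\ge-m\Delta_i-Lq-\tfrac\eta2q^2.$$

Consequently $(1-m)\Delta_i\le(1+\eta/\underline\mu)p+L\sqrt{2p/\underline\mu}$. As $2\omega\le\eta\le\bar\eta_l$, there is a constant $\gamma>0$ with

$$\Delta_i-\Delta_{i+1}\ge\gamma\Delta_i\min\{\Delta_i,1/\bar\eta_l\}.$$

A step with $\Delta_i>1/\bar\eta_l$ multiplies $\Delta_i$ by at most $1-\gamma/\bar\eta_l$, so there are $O(\bar\eta_l\log(2+\bar\eta_l))$ such steps. Every other step increases $1/\Delta_i$ by at least $\gamma$, so there are at most $1/(\gamma\Delta_l)$ of those. □

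**Theorem 1** *Let $f$ and $g$ be locally Lipschitz. Consider an infinite run of Algorithm 1 with $\eta_l=O(a_l)$, where $1\le a_0\le a_1\le\cdots$.*

*(i) If $\{a_l\}$ is bounded, every accumulation point is stationary.*

*(ii) If $\sum a_l^{-4}=\infty$, some accumulation point is stationary.*

*(iii) If $\liminf a_l/\sqrt l=0$ and there are finitely many serious iterations, the last center is stationary.*

*Proof* A serious step from an infeasible center reduces $g$ by at least $m\delta_l$. A serious step from a feasible center preserves feasibility and reduces $f$ by at least $m\delta_l$. As in [10, Lemma 6], it follows that

$$\sum_{l\text{ serious}}\delta_l<\infty. \tag{10}$$

Suppose that no accumulation point is stationary. Lemma 2 and compactness give $\sigma>0$ such that $\delta_l\ge\sigma a_l^{-2}$ for all $l$. By Lemma 3, a string of null iterations ending at $l$ has length $O(a_l^2)$. If all iterations are eventually null, this gives $l=O(a_l^2)$, which proves (iii).

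For (ii), let $I_j=\{l:2^j\le a_l<2^{j+1}\}$, and let $S_j$ be the number of serious iterations in this interval. By (10), $\sum S_j4^{-j}<\infty$. The bound on null strings gives $|I_j|\le C(S_j+1)4^j$. Hence

$$\sum_la_l^{-4}\le\sum_j|I_j|16^{-j}\le C\sum_j(S_j+1)4^{-j}<\infty,$$

which proves (ii).

If there are finitely many serious iterations, (i) follows from (iii). Otherwise every accumulation point is a limit of centers of serious iterations, and (10) and Lemma 2 apply. □

For comparison, we record what the same argument gives for lower-$C^1$ data. By [5, Theorem 2 and Corollary 3], such data have the following property. For every $x^*$ and $\varepsilon>0$ there is $r>0$ such that $e_f,e_g\ge-\varepsilon\|d\|$ whenever $\|x-x^*\|\le r$ and $\|d\|\le r$.

**Proposition 1** *Let $f$ and $g$ be lower-$C^1$, and consider an infinite run of Algorithm 1 with $\eta_l=O(l^p)$, $p\ge0$. If $p<1/2$, some accumulation point is stationary. If $p<1$ and there are finitely many serious iterations, the last center is stationary.*

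*Proof* We claim that $\bar\eta_l\delta_l\to0$ is now enough in Lemma 2. Only the limit in (8) needs a new proof. If $\|d_i\|>r$, then $c_i\ge\frac12\omega r\|d_i\|$. If $\|d_i\|\le r$ and $\eta_{(i)}\|d_i\|>4\varepsilon$, then $c_i\ge\varepsilon\|d_i\|$. So the sum in (8) is at most

$$4\varepsilon+\big(2/(\omega r)+1/\varepsilon\big)\bar\eta_l\delta_l,$$

and the claim follows.

Put $a_l=(l+1)^p$, and suppose that no accumulation point is stationary. Then $\delta_l\ge\sigma/a_l$, and null strings have length $O(a_l\log 2a_l)$. An infinite null string is therefore impossible if $p<1$. The count in Theorem 1 gives $\sum1/(a_l^2\log2a_l)<\infty$, which is impossible if $p<1/2$. □

## 5 Examples

Fix any $m\in(0,1)$, $\omega>0$ and $\mu>0$. We call an infinite run of Algorithm 1 *standard* if:

- $f:\mathbb R^3\to\mathbb R$ is regular and is affine near every trial point $y^l$;
- $g$ is a negative constant, and $X$ is a ball whose interior contains the closure of the set of iterates;
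- $\mu_l=\mu$ and $\eta_l$ is tight for every $l$;
- every bundle has at most five members.

### 5.1 Basic steps

We take function values from a regular function $F$. At each trial point we prescribe a vector, the *answer*, to serve as the subgradient. Lemma 1 then supplies a function $f$ with these data.

The iterates will be bounded, so $X$ can be chosen afterwards. Let $g=-G$. The plane of $f$ in (4) exceeds that of $g$ by $G-e_f+\langle\xi_f,z\rangle$. For large $G$ this is positive on $X-x$, and also $h(y,x)=f(y)-f(x)$ on $X\times X$. We may therefore ignore $g$ and $X$.

Put $\Phi(d)=F(x+d)-F(x)$, where $x$ is the center. An element with displacement $d$ and answer $\xi$ has the plane

$$N(z)=\Phi(d)+\tfrac\eta2\|d\|^2+\langle\xi+\eta d,z-d\rangle. \tag{11}$$

A value $\eta\ge2\omega$ is admissible for it exactly when $N(0)\le-\frac\omega2\|d\|^2$. If equality holds, $\eta$ is the least admissible value.

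A vector $d$ is the step exactly when $-\mu d$ is a convex combination of the gradients of the planes active at $d$. In that case

$$A(z)=M(d)-\mu\langle d,z-d\rangle,\qquad\delta=-M(d)-\tfrac\mu2\|d\|^2, \tag{12}$$

and the iteration is null exactly when $\Phi(d)>-m\delta$. After a null step, the bundle will consist of the three compulsory members and the elements that we say are *kept*.

The coordinates are called $u,w,t$, and $z_u,z_w,z_t$ are the components of a vector $z$. Put

$$\mathbf e=(0,1,0),\qquad K=\max\{1000,10/m\}.$$

The answer at a center is always $-\kappa\mathbf e$ with $\kappa\in[K,5K]$, so the *center plane* is $-\kappa z_w$. All estimates written with $O$, $o$ and $\asymp$ are uniform, with constants depending only on $m,\omega,\mu$.

An iteration is *axial at $r$* if its step is $r\mathbf e$, where $0<r\le\kappa/\mu$, and the center plane is active there.

An iteration is *blocked at depth $c>0$* if the following hold. The bundle contains an element $p$ with the plane

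$$P(z)=3z_w-c.$$

The current parameter $\eta$ is the least one admissible for $p$, and $\eta^2c\le32\omega$. The step $d=(u,w,0)$ satisfies

$$M(d)=P(d),\qquad|u|\le c,\qquad\frac c{\kappa+3}\le w\le\frac{2c}K. \tag{13}$$

For small $c$, (12) gives $\delta\ge c/2$. A blocked iteration with $\Phi(d)\ge-w$ is therefore null.

**Lemma 4** *An iteration that is axial at $r$, with $\Phi(r\mathbf e)\ge-2r$, is null. Moreover:*

*(i) Suppose that the new plane is $sz_w-c$, where $s\ge0$ and $0<r^+:=c/(\kappa+s)\le r$. Suppose also that no kept plane exceeds the center plane on the ray $\mathbb R_+\mathbf e$. Then the next iteration is axial at $r^+$.*

*(ii) Suppose that $r$ is small and $\Phi(r\mathbf e)=-r$. Let $\eta$ be either $8/r-\omega$ or $2\omega$. Give the answer $(3-\eta r)\mathbf e$ and keep nothing. Then the next iteration has tight parameter $\eta$, is axial, and is blocked at depth $c=4r-\eta r^2/2$. For the first choice of $\eta$, $c=\omega r^2/2$.*

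*Proof* We have $m\delta\ge m\kappa r/2>2r$, so the iteration is null.

In (i), the new plane meets the center plane at $r^+\mathbf e$, and $-\mu r^+\in[-\kappa,s]$. Since $\mu r\le\kappa$, we also have $A(r^+\mathbf e)=-\kappa r+\mu r(r-r^+)\le-\kappa r^+$. Thus $r^+\mathbf e$ is the next step.

In (ii), formula (11) gives the plane $3z_w-c$. Condition (5) holds with $c=\omega r^2/2$ for the first choice, and with $\eta=2\omega$ for the second. So $\eta$ is tight in both cases, and $\eta^2c\le32\omega$. Now apply (i). □

The next lemma produces a long string of null steps. Its mechanism is the zigzag familiar from the conditional gradient method [2].

**Lemma 5** *Let an axial iteration be blocked at a small depth $c$. Let $\beta\in\{0,3\}$, and assume that $\Phi(u,w,0)=\beta|u|-w$ for $|u|\le c$ and $0\le w\le c$. At each step $(u,w,0)$, give the answer $(3\operatorname{sgn}u,-1,0)$, where $\operatorname{sgn}0=1$, and keep $p$.*

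*Then the next $\lfloor1/(\mu Kc)\rfloor$ iterations are blocked at depth $c$. Their steps are distinct from one another and from the initial step. If $\beta=3$, their $u$-coordinates alternate in sign.*

*Proof* Let $d=(u,w,0)$ satisfy (13). By symmetry, assume that $u\ge0$. The new linearization error is $(3-\beta)u\ge0$, so the tight parameter does not change. The new plane $N$ has gradient $s=(3,-1,0)+O(\sqrt c)$.

The affine function $P-A$ vanishes at $d$. Its gradient $3\mathbf e+\mu d$ is orthogonal to $\nu=(3+\mu w,-\mu u,0)$. Hence $P$, $A$ and $N$ agree at $d^+=d-\tau\nu$, where

$$\tau=\frac{N(d)-P(d)}{\langle s-3\mathbf e,\nu\rangle}=\frac{c+\beta u-4w}9+o(c)\in(0,c).$$

The coordinates of $d^+$ satisfy

$$u^+=\Big(1-\frac\beta3\Big)u-\frac{c-4w}3+o(c),\qquad w^+=w+\mu\tau u. \tag{14}$$

Thus $|u^+|\le c$ and $w\le w^+\le w+\mu c^2$. In particular, the center plane does not exceed $P$ at $d^+$.

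The planar linear system

$$\mu\tau\nu=\lambda_P(3\mathbf e+\mu d)+\lambda_N(s+\mu d)$$

has the solution $\lambda_P=\mu\tau(\frac13+o(1))$, $\lambda_N=\mu\tau(1+o(1))$. Therefore

$$-\mu d^+=3\lambda_P\mathbf e+\lambda_Ns+(1-\lambda_P-\lambda_N)(-\mu d)$$

is a convex combination of active gradients, and $d^+$ is the next step.

Initially $w=c/(\kappa+3)$, so (13) persists for the stated number of iterations. By (14), $w$ increases strictly unless $u=0$, and in that case $u^+\ne0$. Hence no step is repeated. The assertion about signs also follows from (14). □

### 5.2 Example 1: a nonstationary last center

**Theorem 2** *There is a standard run with $\eta_l=O(\sqrt l)$ in which every iteration is null, although the starting point is not stationary.*

*Proof* Take the center $0$, $\kappa=K$, and

$$F(u,w,t)=3|u|+\max\{-w,-Kw\}+3|t|.$$

Then $\partial F(0)=[-3,3]\times[-K,-1]\times[-3,3]$, which does not contain $0$.

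The first iteration is axial at $K/\mu$. At an axial step $r\mathbf e$, the answer $3\mathbf e$ has a positive linearization error, so the tight parameter is $2\omega$. Lemma 4(i) gives

$$r^+=\frac{r(4+\omega r)}{K+3+2\omega r}\le\frac r2.$$

Repeat this until $r$ is small, and then apply Lemma 4(ii) with $\eta=8/r-\omega$. We reach an axial iteration that is blocked at a depth $c$ as small as we wish.

We now describe a *stage*, which leads to the same situation at a smaller depth. Put $\theta=\min\{1,\mu/\omega\}/10$ and $q=\theta c$. The stage begins with the iterations of Lemma 5 for $\beta=3$. It ends with three further moves.

*(a) A step in the direction of the $t$-axis.* Let $d^-$ and $d$ be the last two steps from Lemma 5. Let $N^-$ and $N$ be the planes that the answers of that lemma assign to them. Their gradients are $s^-=(\mp3,-1,0)+o(1)$ and $s=(\pm3,-1,0)+o(1)$, and their values at $0$ are $o(c)$.

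In the plane $t=0$, the equations $P=N^-=N-q$ have the solution

$$\bar d=(\pm q/6,\ c/4-q/8,\ 0)+o(c).$$

We can write $-\mu\bar d=3\lambda_P\mathbf e+\lambda^-s^-+\lambda s$ as a convex combination, with weights $(\frac14,\frac38,\frac38)+o(1)$. Put $\rho=\sqrt{\lambda q/\mu}$.

At $d$, give the answer $(\pm3,-1,-q/\rho)$, and keep $p$ and the element at $d^-$. The new linearization error is zero, so the tight parameter does not change. The new plane is $N(z)-qz_t/\rho$. It agrees with $P$ and $N^-$ at

$$d'=\bar d+(0,0,\rho),$$

where the common value exceeds $-c/2$. Both the aggregate plane and the center plane are below $-c/2$ there. Since $\lambda q/\rho=\mu\rho$, the same weights show that $d'$ is the next step.

This iteration is null, because $\Phi(d')=3\rho+O(c)>0$. Its aggregate plane is

$$A'(z)=-\hat e-\mu\langle d',z\rangle,\qquad\hat e=c/4+o(c).$$

*(b) A projection.* Let $d''=\alpha(0,2,1)$ be the orthogonal projection of $d'$ on the line spanned by $(0,2,1)$. Then $\alpha=\rho/5+O(c)$. Define

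$$N'(z)=A'(z)+\tau\langle d'-d'',z\rangle,$$

with $\tau$ chosen so that $N'(d')=\Phi(d')+\omega\|d'\|^2$. This gives $\tau=(\frac{15}4+o(1))/\rho$. At $d'$, give the answer

$$\nabla N'-2\omega d'=(0,-\tfrac32,3)+o(1)$$

and keep nothing. By (11), the new plane for $\eta=2\omega$ is $N'$. This parameter is admissible, and hence tight, because

$$\tfrac\omega2\|d'\|^2\le\tfrac3{160}c+o(c)<\hat e=-N'(0).$$

At $d''$, the planes $N'$ and $A'$ have a common value of size $O(c)$, which exceeds the value $-2K\alpha$ of the center plane. With the weights $\mu/\tau$ and $1-\mu/\tau$, their gradients combine to $-\mu d''$. So $d''$ is the next step. The iteration is null, since $\Phi(d'')=\alpha>0$, and its aggregate plane is $-\hat e-\mu\langle d'',z\rangle$.

*(c) A new blocking plane.* Put $\eta'=2/\alpha-\omega$. At $d''$, give the answer

$$3\mathbf e-\eta'd''=(0,-1,-2)+o(1)$$

and keep nothing. By (11), the new plane for $\eta'$ is $3z_w-c'$, where $c'=\frac\omega2\|d''\|^2$. Thus $\eta'$ is tight, $\eta'^2c'\le10\omega$, and

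$$c'=\Big(\frac{3\omega\theta}{80\mu}+o(1)\Big)c\le\frac c{200}. \tag{15}$$

Since $c'<\hat e$, the aggregate plane is below the new plane on $\mathbb R_+\mathbf e$. Hence the next iteration is axial at $c'/(K+3)$ and blocked at depth $c'$. This completes the stage.

Repeat the stage indefinitely. When $\eta'$ is first used, we have $l\ge\lfloor1/(\mu Kc)\rfloor$. By (15), $c'\asymp c$, so $\eta'=O(c^{-1/2})=O(\sqrt l)$.

The trial points tend to $0$. Those with $t\ne0$ have strictly decreasing $t$-coordinates. Those with $t=0$ are distinct by Lemmas 4 and 5, (13) and (15). All accumulation points of the answers lie in $\partial F(0)$. Lemma 1, applied to the singletons $\{y^l\}$, gives a regular $f$ with these data and with $\partial f(0)=\partial F(0)$. This set contains the initial answer $-K\mathbf e$ and does not contain $0$. □

In this run $\delta_l\to0$. With any positive stopping tolerance, the method therefore returns its starting point, where $f'(0;\mathbf e)=-1$.

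### 5.3 Cycles ending in a serious step

For the other two examples we need to control the serious steps. We say that a center is *prepared for $\eta$* if:

- the bundle consists of its own element and the element $p_0$ of the previous center;
- $\eta$ is the least parameter admissible for $p_0$;
- the plane of $p_0$ does not exceed the center plane on $\mathbb R_+\mathbf e$.

**Lemma 6** *Let the center be prepared for a large $\eta$, and assume that*

$$-2r\le\Phi(r\mathbf e)\le4r\qquad(r>0). \tag{16}$$

*Then answers can be chosen so that the iterations have tight parameter $\eta$ and are axial at*

$$\kappa/\mu=r_0>r_1>\dots>r_J>r_*:=8/(\eta+\omega).$$

*The answer is $-\mathbf e$ for $j<J$. The answer for $j=J$ lies in $[-\kappa,-1]\mathbf e$, and $r_J\le\kappa/\eta$. Moreover, $r_j\le2^{-j}\kappa/\mu$, and $r_j-2^{-j}\kappa/\mu\to0$ for each fixed $j$ as $\eta\to\infty$.*

*Proof* Keep $p_0$ throughout. The first iteration is axial at $\kappa/\mu$. Consider an iteration that is axial at $r$, and put $\zeta=\eta r$ and $\varphi=\Phi(r\mathbf e)/r\in[-2,4]$.

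If $\zeta>\kappa$, give the answer $-\mathbf e$. The new plane is $(\zeta-1)z_w-c$, where

$$c=r(\zeta/2-1-\varphi)\ge\eta r^2/4.$$

So $\eta$ remains tight. By Lemma 4(i),

$$\frac{r^+}r=\frac{\zeta/2-1-\varphi}{\zeta+\kappa-1}\in\Big[\frac15,\frac12\Big].$$

This ratio tends to $\frac12$ as $\zeta\to\infty$, which proves the last assertions.

Let $J$ be the first index with $\zeta\le\kappa$. For $r=r_J$ we have $\zeta>\kappa/5\ge200$ and $r_*/r\le40/\kappa\le0.04$. Put

$$s=\frac{\varphi+\zeta/2+\kappa r_*/r}{1-r_*/r}.$$

Then $0<s\le(44+\zeta/2)/0.96\le\zeta-1$. The answer $(s-\zeta)\mathbf e$ therefore lies in $[-\kappa,-1]\mathbf e$. Its plane is $sz_w-(\kappa+s)r_*$. For large $\eta$ we have $\kappa r_*\ge\omega r^2/2$, so $\eta$ remains tight. Lemma 4(i) gives the step $r_*\mathbf e$. □

**Lemma 7** *Let an iteration with step $d=(u,w,0)$ be blocked at a small depth $c$, and let $\Phi(d)=-w$. Let $\rho$ and $\eta^+\ge2\omega$ satisfy $|\rho|=O(c^{2/3})$ and $\eta^+=O(c^{-1/2})$. If $p$ is kept, then some answer $-\mathbf e+o(1)$ leaves the tight parameter unchanged and produces a step $d^*=(\rho,w^*,t^*)$ with*

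$$\frac c5\le w^*\le\frac c3,\qquad t^*=(\kappa-1)w^*+\frac{\eta^+-\omega}2\|d^*\|^2\asymp c+\eta^+\rho^2. \tag{17}$$

*If $\Phi(d^*)=-w^*-t^*$, this step is serious. The new center, with the answer $-\kappa^+\mathbf e$, is then prepared for $\eta^+$, provided that*

$$\kappa^+\le\kappa+\eta^+w^*. \tag{18}$$

*Proof* Let $w^*$ vary in $[c/5,c/3]$. The equation in (17) reads $t^*=q+\frac12(\eta^+-\omega)t^{*2}$, where

$$q=(\kappa-1)w^*+\tfrac12(\eta^+-\omega)(\rho^2+w^{*2})=O(c^{5/6}).$$

Since $\eta^+q\to0$, its smaller root lies in $[q,2q]$ and depends continuously on $w^*$. Let $t^*$ be this root, and put

$$\varepsilon=c^{1/4},\qquad\lambda=\frac{3+\mu w^*}{4-\varepsilon}\in(0,1),\qquad s=\Big(-\frac{\mu\rho}\lambda,\ -1+\varepsilon,\ -\frac{\mu t^*}\lambda\Big).$$

Then $\lambda s+3(1-\lambda)\mathbf e=-\mu d^*$.

The answer $s-\eta d=-\mathbf e+o(1)$ gives a plane $N$ with gradient $s$. Since $w\ge c/(\kappa+3)$,

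$$-N(0)=\varepsilon w+O(c^{3/2})\ge\tfrac\omega2\|d\|^2.$$

So the tight parameter does not change. Furthermore,

$$N(d^*)-P(d^*)=c-4w^*+O(c^{5/4}).$$

By continuity we can choose $w^*\in[c/5,c/3]$ with $N(d^*)=P(d^*)$. The aggregate plane has the value $3w-c+o(c)$ at $d^*$, and the center plane has the value $-\kappa w^*$. Both are smaller than $P(d^*)$. Hence $d^*$ is the next step.

If $\Phi(d^*)=-w^*-t^*$, the decrease is at least $\kappa w^*\ge c\ge\delta$, so the step is serious. At the new center, the old center has the linearization error

$$(\kappa-1)w^*-t^*=-\tfrac12(\eta^+-\omega)\|d^*\|^2.$$

Its least admissible parameter is therefore $\eta^+$. Its plane is negative at $0$ and has slope $-\kappa-\eta^+w^*$ along $\mathbf e$. Now use (18). □

A *cycle* starts at a center that is prepared for a large $\eta$, and has four parts.

1. Apply Lemma 6.
2. Apply Lemma 4(ii) at $r_*$ with the same $\eta$. This gives the depth $c=32\omega/(\eta+\omega)^2$.
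3. Optionally, insert a *delay*. This is either the string of Lemma 5 with $\beta=0$, or any number of applications of Lemma 4(ii) with the parameter $2\omega$. The latter reduce the depth.
4. Apply Lemma 7 with $\eta^+\in\{\eta,8\eta\}$.

All parameters used in the cycle are at most $\eta$. The center and the null trial points are distinct and have the same $t$-coordinate. The only requirements on $F$ are (16) and

$$\Phi(d)=-d_w-d_t\quad\text{for the step }r_*\mathbf e\text{ and all later steps of the cycle}. \tag{19}$$

Under (19), the serious step can be computed from $\kappa,\eta,\eta^+,\rho$ and the delay alone. It does not depend on the position of the center. We may therefore compute all serious steps first, then position the successive centers $x^1,x^2,\dots$, and verify (16) and (19) afterwards.

To prepare $x^1$ for $\eta$, start at $x^0=x^1-(\kappa/\mu)\mathbf e$ with the answer $-\kappa\mathbf e$ and the value

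$$f(x^0)=F(x^1)+\frac{\kappa^2}\mu+\frac{(\eta-\omega)\kappa^2}{2\mu^2}.$$

The first step is then serious, and the computation at the end of Lemma 7 shows that $x^1$ is prepared for $\eta$. To obtain this exceptional value, we include $x^0$ among the points in Lemma 1. We then add a smooth function that is constant near $x^0$ and is supported in a small ball containing no other iterate.

Given a nondecreasing sequence $a_l\to\infty$, let $T_n$ be the number of indices $l\ge0$ with $a_l<8^n$. We group the cycles into stages $n\ge n_0$, with $n_0$ large. The cycles of stage $n$ have $\eta=8^n$, and its last cycle has $\eta^+=8^{n+1}$. If each stage $n$ contains at least $T_{n+1}$ iterations, then

$$\eta_l\le a_l\quad\text{for all large }l. \tag{20}$$

### 5.4 Example 2: a nonstationary limit

**Theorem 3** *Let $\{a_l\}$ be positive and nondecreasing, with $\sum a_l^{-4}<\infty$. There is a standard run satisfying (20) that has infinitely many serious iterations and whose centers converge to a nonstationary point.*

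*Proof* In every cycle take $\kappa=K$, $\rho=0$ and the delay of Lemma 5. Condition (18) holds trivially. A cycle of stage $n$ has at least $\theta\,64^n$ iterations, for a constant $\theta>0$. By (17), its serious step has length $O(64^{-n})$.

Let stage $n$ consist of $N_n=1+\lceil T_{n+1}/(\theta\,64^n)\rceil$ cycles. Then (20) holds. Moreover,

$$\sum_nT_n8^{-4n}=\sum_l\ \sum_{n:\,8^n>a_l}8^{-4n}\le2\sum_la_l^{-4}<\infty.$$

Hence $\sum N_n64^{-n}<\infty$, and the serious steps are summable. Position the centers $x^k=(0,w^k,t^k)$ so that $x^k\to0$. By (17), $w^k$ and $t^k$ increase strictly, and $|t^k|\ge(K-1)|w^k|$.

Let

$$F(u,w,t)=\max\{-w-t,\ -Kw,\ 3|u|-w\}.$$

If $c$ is the depth in cycle $k$, then $|t^k|\ge(K-1)c/5\ge3c$. So the first piece of $F$ is active at $x^k+(u,w,0)$ whenever $|u|\le c$ and $w\ge0$. It is also active at $x^{k+1}$. This verifies (16), (19) and the hypothesis of Lemma 5.

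The iterates are distinct and have $t<0$, while their accumulation points have $t=0$. It remains to check (2). The points $x^k+r_j\mathbf e$ with $j<J$ have the answer $-\mathbf e$. They accumulate only on $\mathbb R_+\mathbf e$, where $-\mathbf e\in\partial F$. All other iterates tend to $0$, and their answers accumulate in

$$[-K,-1]\mathbf e\cup\{(\pm3,-1,0)\}\subset\partial F(0).$$

Lemma 1 gives a regular $f$ with these data and with $\partial f(0)=\partial F(0)$. Every vector in this set has $w$-component at most $-1$, so the limit $0$ is not stationary. □

### 5.5 Example 3: arbitrarily slow growth

When the growth is slow, Theorem 1(ii) forces a stationary accumulation point. The following run waits near such a point until a larger parameter is allowed. It then travels along a segment and returns, with a very small decrease of $f$.

**Theorem 4** *Let $\{a_l\}$ be positive, nondecreasing and unbounded. There is a standard run satisfying (20) whose centers accumulate exactly on $S=[1,5]\times\{0\}\times\{0\}$, and no point of $S$ with $u>4$ is stationary.*

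*Proof* At a center with first coordinate $u$, take $\kappa=Ku$. Stage $n$ starts at $u=1$ and consists of:

- $4\cdot16^n$ cycles without delay and with $\rho=16^{-n}$;
- the same number of cycles without delay and with $\rho=-16^{-n}$;
- one cycle with $\rho=0$, delayed by $T_{n+1}$ applications of Lemma 4(ii).

Then (20) holds.

In a cycle with $\rho\ne0$, we have $c\asymp64^{-n}$ and $|\rho|\asymp c^{2/3}$. By (17), $w^*\asymp64^{-n}$ and $t^*\asymp32^{-n}$. Condition (18) holds for large $n$, because $\kappa^+-\kappa\le K16^{-n}$ and $\eta^+w^*\asymp8^{-n}$. In the last cycle of the stage, $\kappa^+=\kappa$ and $w^*,t^*=O(64^{-n})$.

Summing these increments, we can position the centers $x^k=(u^k,w^k,t^k)$ so that, throughout stage $n$,

$$-w^k\asymp4^{-n},\qquad-t^k\asymp2^{-n}. \tag{21}$$

Their set of accumulation points is $S$.

We construct $F$ in two steps. Let $\psi:\mathbb R\to\mathbb R$ be smooth, with $\psi(u)=4/u-1$ on $[1,5]$. The function

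$$F_0(u,w,t)=\max\{-w-t,\ -5Kw,\ \psi(u)w\}$$

is regular. On $S$,

$$\partial F_0(u,0,0)=\operatorname{conv}\{(0,-1,-1),\ -5K\mathbf e,\ \psi(u)\mathbf e\}\supset[-5K,-1]\mathbf e. \tag{22}$$

The disjoint segments

$$\Gamma_j=\{(u,\ 2^{-j}Ku/\mu,\ 0):1\le u\le5\},\qquad j\ge0,$$

accumulate exactly on $S$. On $\Gamma_j$, the function $F_0$ equals the affine function $2^{2-j}K/\mu-w$, whose gradient is $-\mathbf e$. Apply Lemma 1 to these segments with $\varepsilon_j=2^{-j-1}K/\mu$. We obtain a regular $F$ such that

$$\nabla F=-\mathbf e\text{ on each }\Gamma_j,\qquad\partial F=\partial F_0\text{ on }S,\qquad|F-F_0|\le\max\{w,0\}. \tag{23}$$

By (21), if $n_0$ is large, the first piece of $F_0$ is active at $x^k+r\mathbf e$ for $0\le r\le|w^k|$. There $F=F_0$. All null steps are axial, and $r_*\le8^{1-n}<|w^k|$, so (19) holds. For every $r>0$,

$$-r\le F_0(x^k+r\mathbf e)-F_0(x^k)\le3r.$$

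Together with (23), this gives (16).

As before, the iterates are distinct, have $t<0$, and accumulate only where $t=0$. We verify (2) for three kinds of points.

- The points $x^k+r_j\mathbf e$ with $j<J$ have the answer $-\mathbf e$. By Lemma 6 they accumulate only on $S\cup\bigcup\Gamma_j$, where $-\mathbf e\in\partial F$.
- The points of the delays tend to $(1,0,0)$, and their answers tend to $3\mathbf e=\psi(1)\mathbf e$.
- All other iterates accumulate on $S$, and their answers accumulate in $[-5K,-1]\mathbf e$.

By (22) and (23), condition (2) holds. A second application of Lemma 1 gives a regular $f$ with the prescribed data and with $\partial f=\partial F_0$ on $S$. If $u>4$, every vector in $\partial F_0(u,0,0)$ has a negative $w$-component. Hence $(u,0,0)$ is not stationary. □

**Corollary 1** *For every choice of $m,\omega,\underline\mu,\bar\mu$, each condition on $\{a_l\}$ in Theorem 1 is necessary and sufficient for its conclusion to hold in all infinite runs of Algorithm 1 with $\eta_l=O(a_l)$. This remains true if only standard runs are considered.*

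*Proof* Theorem 1 gives sufficiency. Fix $\mu\in[\underline\mu,\bar\mu]$. Theorems 4 and 3 give necessity in (i) and (ii), respectively. If the condition in (iii) fails, then $\sqrt l=O(a_l)$, and Theorem 2 applies. □

## 6 Conclusions

For Algorithm 1 we have found the exact growth conditions on the convexification parameter for three convergence statements. Stationarity of all accumulation points is guaranteed only under boundedness. The two weaker statements tolerate growth, with thresholds $l^{1/4}$ and $l^{1/2}$. Regularity improves none of the three conditions, while the lower-$C^1$ property improves the last two.

The selection of the bundle is part of our examples. We make no claim that the same thresholds are sharp for a method that retains all planes, or in dimensions one and two.
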